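\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A short proof of the characterizations of the\\ weighted position value for Network games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted position value splits the Shapley value of each link of a network between its two players according to given weights. Kakoty, Borkotokey, Kumar and Bora characterized it by two systems of axioms. We give short, self-contained proofs of both characterizations. The main step is to take the Harsanyi dividends of the payoffs of an unknown allocation rule. The axiom of weighted balanced link contributions then says that these dividends are proportional to the players' weighted degrees, and one summation yields the value, with no induction on networks. We also show that the bidding mechanism of these authors, as stated, does not implement the value. After correcting one constraint, we prove that it does so in pure-strategy sub-game perfect equilibrium, for positive weights and monotonic, component additive games.
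\end{abstract}

\section{Introduction}
When players cooperate through bilateral relationships, what they produce depends on which relationships are in place. Myerson \cite{My77} brought such networks into cooperative game theory, and in the Network games of Jackson and Wolinsky \cite{JW} each network has a worth of its own. One way to share this worth is the position value \cite{Me,BOT}: compute the Shapley value \cite{Sh} of the game played by the links, and give each player half of the payoff of each of her links. Slikker \cite{Sl05,Sl07} characterized it by component efficiency and balanced link contributions. Van den Nouweland and Slikker \cite{NS} gave a characterization based on additivity.

Weighted versions for communication situations appear in \cite{KK,Gh}. For Network games, Kakoty, Borkotokey, Kumar and Bora \cite{KBKB} replace the halves by shares proportional to the players' weights. Their main result, \cite[Theorems 2 and 3]{KBKB}, extends both characterizations to this weighted position value. We prove both in full as Theorems \ref{thm:add} and \ref{thm:bal}.

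The principal simplification concerns balanced link contributions. The proofs known to us first verify the axioms for the value. They then prove uniqueness by induction on the number of links, solving a linear system on each component. This is the method of \cite{Sl05,KBKB}, of the hypergraph version \cite{SZ}, and of recent work on balanced contributions in networks \cite{Hu}. We show instead that the axiom, written in terms of the dividends of the payoffs, no longer relates different networks. A single reversible computation then verifies the axiom and proves uniqueness.

The ingredients have precedents. Besner \cite{Be} introduced dividends of payoffs for TU games under the name \emph{value dividends}. Identity \eqref{eq:key} below, for the position value itself, is the usual way to verify the axiom; see \cite[Lemma 3.2]{SZ}. Summing balanced contributions \cite{My80} over one player is a familiar device for the Shapley value. Our contribution is to apply \eqref{eq:key} to an arbitrary rule. For the characterization by additivity we keep the unanimity argument of \cite{Sh,NS} and only shorten it.

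\begin{example}\label{ex:line}
Players $1,2,3$ have weights $1,2,4$ and form the links $12$ and $23$. They produce $1$ with both links and nothing otherwise. Adding up each player's shares of her links gives $d=(\frac13,1,\frac23)$. If all payoffs vanish when a link is lost, weighted balanced link contributions reads $d_jY_i=d_iY_j$. The unit is therefore divided in proportion to $d$, and $Y=(\frac16,\frac12,\frac13)$. Once payoffs are replaced by their dividends, every network and every game behaves like this one.
\end{example}

Section 2 fixes the notation and Section 3 proves the two characterizations. Section 4, which is not needed for them, treats the remaining results of \cite{KBKB}. We derive the recursive formula, prove a corrected implementation theorem for positive weights and monotonic, component additive games, and show that the implementation theorems fail as originally stated. Section 5 concludes.

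\section{Preliminaries}
Let $N$ be a finite set of players.
\begin{itemize}
\item \textit{Networks.} A link $ij$ is a pair of distinct players, and a network is a set of links. The set of networks is $\mathbb G^N$. For a network $g$, let $g_i$ be the set of its links containing $i$, let $N(g)=\{i: g_i\ne\emptyset\}$, and let $C(g)$ be the set of its components, that is, its maximal connected nonempty subnetworks. The letter $k$ always denotes a \emph{nonempty} network.

\item \textit{Value functions.} $\mathbb V^N$ is the space of functions $v\colon\mathbb G^N\to\mathbb R$ with $v(\emptyset)=0$. Its subspace $\mathbb H^N$ consists of the \emph{component additive} functions, those with $v(g)=\sum_{h\in C(g)}v(h)$ for all $g$. A link $l\in g$ is \emph{superfluous} in $(g,v)$ if $v(m)=v(m\setminus l)$ for all $m\subseteq g$. The function $v$ is \emph{link anonymous} on $g$ if $v(m)$ depends only on $|m|$ for $m\subseteq g$.

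\item \textit{Dividends.} By inclusion--exclusion, for each $v\in\mathbb V^N$ there are unique numbers $\lambda_k(v)$, its Harsanyi dividends \cite{Ha}, such that $v(g)=\sum_{k\subseteq g}\lambda_k(v)$ for all $g$. They are
\begin{equation}\label{eq:div}
\lambda_k(v)=\sum_{m\subseteq k}(-1)^{|k|-|m|}v(m).
\end{equation}
Thus $v=\sum_k\lambda_k(v)u_k$, where $u_k(g)$ is $1$ if $k\subseteq g$ and $0$ otherwise.

\item \textit{Allocation rules.} Let $\mathbb D$ be $\mathbb V^N$ or $\mathbb H^N$. An allocation rule is a map $Y\colon\mathbb G^N\times\mathbb D\to\mathbb R^N$ with $Y_i(g,v)=0$ for $i\notin N(g)$. In particular, $Y(\emptyset,v)=0$.
\end{itemize}
We need two standard facts, the second of which is Lemma 1 of \cite{NS}.

\begin{lemma}\label{lem:zero}
We have $\lambda_k(v)=0$ if (a) some link $l\in k$ is superfluous in $(k,v)$, or (b) $v\in\mathbb H^N$ and $k$ is not connected.
\end{lemma}
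\begin{proof}
(a) The terms of \eqref{eq:div} cancel in pairs $m$, $m\setminus l$, where $l\in m$.

(b) Take $h\in C(k)$. Then $v(m)=v(m\cap h)+v(m\setminus h)$ for $m\subseteq k$. Each summand, as a function of $m$, has a superfluous link in $k$, so (a) applies to both.
\end{proof}

\section{The Weighted position value}
Fix weights $w_i\ge0$, at most one of which is zero. The share of $i$ in the link $l=ij$ is $w^i_l=w_i/(w_i+w_j)$. Her \emph{weighted degree} in $g$ is $d_i(g)=\sum_{l\in g_i}w^i_l$. The two shares in a link add up to $1$, so
\begin{equation}\label{eq:deg}
\sum_{i\in N}d_i(g)=|g|.
\end{equation}
The weighted position value is
\begin{equation}\label{eq:wp}
Y^w_i(g,v)=\sum_{l\in g_i}w^i_l\sum_{k:\,l\in k\subseteq g}\frac{\lambda_k(v)}{|k|}
=\sum_{k\subseteq g}\frac{d_i(k)}{|k|}\,\lambda_k(v).
\end{equation}

\subsection{Characterization}
Each axiom is required for all networks $g$ and all value functions in the domain of $Y$.

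\begin{axiom}[Efficiency]
$\sum_{i\in N}Y_i(g,v)=v(g)$.
\end{axiom}
\begin{axiom}[Additivity]
$Y(g,v+v')=Y(g,v)+Y(g,v')$.
\end{axiom}
\begin{axiom}[Superfluous Link Property]
$Y(g,v)=Y(g\setminus l,v)$ if $l$ is superfluous in $(g,v)$.
\end{axiom}
\begin{axiom}[Weighted Link Anonymity]
If $v$ is link anonymous on $g$, there is $\alpha\in\mathbb R$ with $Y_i(g,v)=\alpha\,d_i(g)$ for all $i$.
\end{axiom}
In \cite{KBKB}, Additivity is stated on $\mathbb H^N$ and used on $\mathbb V^N$, so we cover both domains.

\begin{theorem}[{\cite[Theorem 2]{KBKB}}]\label{thm:add}
Let $\mathbb D$ be $\mathbb V^N$ or $\mathbb H^N$. An allocation rule on $\mathbb G^N\times\mathbb D$ satisfies Axioms 1--4 if and only if it is $Y^w$.
\end{theorem}
\begin{proof}
The rule $Y^w$ is efficient by \eqref{eq:deg}, is additive by \eqref{eq:div}, and has the Superfluous Link Property by Lemma \ref{lem:zero}(a). If $v$ is link anonymous on $g$, then $\lambda_k(v)$ depends only on $|k|$ for $k\subseteq g$. The inner sum in \eqref{eq:wp} is then the same number $\alpha$ for all $l\in g$, which gives Axiom 4.

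Conversely, let $Y$ satisfy the axioms. For $v\in\mathbb D$, each term $\lambda_k(v)u_k$ lies in $\mathbb D$; for $\mathbb H^N$ this holds by Lemma \ref{lem:zero}(b), as $u_k\in\mathbb H^N$ when $k$ is connected. By Additivity we may thus assume $v=cu_k$. Deleting superfluous links one at a time reduces $g$ to $k$ if $k\subseteq g$, and to $\emptyset$ otherwise. Hence $Y(g,v)=u_k(g)Y(k,v)$. Since $v$ is link anonymous on $k$, we have $Y_i(k,v)=\alpha\,d_i(k)$, and Efficiency gives $\alpha=c/|k|$. This is \eqref{eq:wp}.
\end{proof}

The second characterization uses the next two axioms. Its proof does not use Theorem \ref{thm:add}.

\begin{axiom}[Component Balance]
For $v\in\mathbb H^N$ and $h\in C(g)$, we have $\sum_{i\in N(h)}Y_i(g,v)=v(h)$.
\end{axiom}
\begin{axiom}[Weighted Balanced Link Contributions]
For all $i,j\in N$,
\begin{equation}\label{eq:bal}
\sum_{l\in g_j}w^j_l\big(Y_i(g,v)-Y_i(g\setminus l,v)\big)=\sum_{l\in g_i}w^i_l\big(Y_j(g,v)-Y_j(g\setminus l,v)\big).
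\end{equation}
\end{axiom}

\begin{theorem}[{\cite[Theorem 3]{KBKB}}]\label{thm:bal}
An allocation rule on $\mathbb G^N\times\mathbb H^N$ satisfies Component Balance and Weighted Balanced Link Contributions if and only if it is $Y^w$. With Efficiency in place of Component Balance, the same holds on both $\mathbb G^N\times\mathbb H^N$ and $\mathbb G^N\times\mathbb V^N$.
\end{theorem}
\begin{proof}
Let $Y$ be any allocation rule, fix $v$, and expand each payoff in its own dividends:
\[
Y_i(g,v)=\sum_{k\subseteq g}y_i(k)\qquad\text{for all }g.
\]
Deleting $l$ from $g$ removes exactly the terms with $l\in k$, so
\begin{equation}\label{eq:key}
\sum_{l\in g_j}w^j_l\big(Y_i(g,v)-Y_i(g\setminus l,v)\big)=\sum_{k\subseteq g}d_j(k)\,y_i(k).
\end{equation}
Dividends are unique. Therefore Weighted Balanced Link Contributions and Efficiency are equivalent, respectively, to
\begin{equation}\label{eq:local}
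d_j(k)\,y_i(k)=d_i(k)\,y_j(k)\qquad\text{and}\qquad\sum_{j\in N}y_j(k)=\lambda_k(v),
\end{equation}
for all $i,j,k$. Summing the first equation over $j$ and using the second gives
\[
|k|\,y_i(k)=d_i(k)\,\lambda_k(v),
\]
which says that $Y=Y^w$. Conversely, these numbers $y_i(k)$ satisfy \eqref{eq:local}. This proves the statement about Efficiency.

On $\mathbb H^N$, Component Balance implies Efficiency, so it remains to see that $Y^w$ is component balanced. By Lemma \ref{lem:zero}(b), only connected $k$ with $i\in N(k)$ contribute to \eqref{eq:wp}. Hence
\begin{equation}\label{eq:comp}
Y^w_i(g,v)=Y^w_i(h,v)\qquad\text{for }h\in C(g),\ i\in N(h),
\end{equation}
and these payoffs add up to $v(h)$ by Efficiency at $h$.
\end{proof}

\section{A bidding mechanism}
The mechanism of \cite{KBKB} adapts that of Slikker \cite{Sl07}, which builds on P\'erez-Castrillo and Wettstein \cite{PW}. Its analysis in \cite{KBKB} rests on a recursive formula and six claims, five of whose proofs are referred to \cite{Sl07}. We record the formula first, although our analysis will need only Theorem \ref{thm:bal} and \eqref{eq:comp}.

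\subsection{Recursive formula}
\begin{corollary}[{cf.\ \cite[Theorem 4]{KBKB}}]
For $v\in\mathbb V^N$, $g\ne\emptyset$ and $i\in N$,
\[
|g|\,Y^w_i(g,v)=\sum_{l\in g_i}w^i_l\big(v(g)-v(g\setminus l)\big)+\sum_{l\in g}Y^w_i(g\setminus l,v).
\]
\end{corollary}
\begin{proof}
Sum \eqref{eq:bal} over $j$. On the left, each link of $g$ receives total weight $1$. On the right, use Efficiency.
\end{proof}

\subsection{The bidding process}
From now on all weights are positive. Players are risk neutral, and \emph{equilibrium} means sub-game perfect equilibrium in pure strategies. Each component plays a separate game, and isolated players receive $0$. For a component $h$, write $d_i=d_i(h)>0$ and $p^i_l=w^i_l/d_i$, and let player indices range over $N(h)$. The game $\Gamma(h)$ has five stages.
\begin{description}
\item[Stage 1.] Simultaneously, each $i$ announces bids $b^i_j\in\mathbb R$ for $j\ne i$. The proposer is drawn uniformly from the players with the largest net bid $B^i=\sum_{j\ne i}(d_ib^i_j-d_jb^j_i)$. Call her $i$.
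\item[Stage 2.] Simultaneously, each responder $j\ne i$ names real prices $b^{i,l}_j$ for $l\in h_i$, subject to
\begin{equation}\label{eq:split}
\sum_{l\in h_i}p^i_l\,b^{i,l}_j=b^i_j.
\end{equation}
\item[Stage 3.] The proposer selects $l\in h_i$, and each responder $j$ receives $b^{i,l}_j$ from her.
\item[Stage 4.] The proposer offers a further amount to each responder.
\item[Stage 5.] The responders answer in turn. If all accept, the proposer collects $v(h)$ and pays the offers. Otherwise the game is played on each component of $h\setminus l$. The Stage 3 payments stand in either case.
\end{description}
We depart from \cite{KBKB} in two respects. There the constraint at Stage 2 is $\sum_lb^{i,l}_j=b^i_j$, and the hypothesis on $v$ is a condition called zero monotonicity. Remarks \ref{rem:split} and \ref{rem:mon} show that neither can be kept.

\begin{theorem}\label{thm:bid}
Let all weights be positive, let $g\in\mathbb G^N$, and let $v\in\mathbb H^N$ be monotonic on $g$, that is, $v(k\setminus l)\le v(k)$ whenever $l\in k\subseteq g$. For each $h\in C(g)$, the game $\Gamma(h)$ with constraint \eqref{eq:split} has an equilibrium, and every equilibrium gives each $j\in N(h)$ the payoff $Y^w_j(g,v)$ with certainty.
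\end{theorem}
\begin{proof}
Put $x_j=Y^w_j(h,v)$, which equals $Y^w_j(g,v)$ by \eqref{eq:comp}, and put $r^l_j=Y^w_j(h\setminus l,v)$. We use induction on $|h|$. The game following a rejection at $l$ has an equilibrium, and each of its equilibria pays $r^l$. This is trivial if $|h|=1$, and follows from the induction hypothesis and \eqref{eq:comp} otherwise. We now move backwards, showing at each step that equilibria exist and all have the same payoffs.

\emph{Stages 4 and 5.} Ignore earlier payments. Responder $j$ secures $r^l_j$ by rejecting. If each $j$ is offered more than $r^l_j$, all accept, by backward induction. So in equilibrium the proposer $i$ gets at least $v(h)-\sum_{j\ne i}r^l_j$. These lower bounds add up to $v(h)$, while the total payoff is $v(h)$ or $v(h\setminus l)\le v(h)$. Hence they are all attained. One equilibrium is that $i$ offers $r^l_j$ and $j$ accepts exactly the offers of at least $r^l_j$; by monotonicity, $i$ gains nothing from a rejection.

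\emph{Stages 2 and 3.} Call the payoff of a player $j$ minus $x_j$ her \emph{excess}. The excesses add up to zero. If $l$ is selected, responder $j$ has excess $a^l_j=b^{i,l}_j+r^l_j-x_j$. By \eqref{eq:split}, she may choose any numbers $a^l_j$ whose $p^i$-average is
\[
t^i_j=b^i_j-c^i_j,\qquad\text{where}\quad c^i_j=\sum_{l\in h_i}p^i_l\,(x_j-r^l_j).
\]
The proposer selects a link minimizing $A^l=\sum_{j\ne i}a^l_j$, so the responders' excesses total at most $\sum_{j\ne i}t^i_j$. Given the others' choices, responder $j$ can make every $A^l$ equal to that sum. Some $l$ then has $a^l_j\ge t^i_j$. By adding $\varepsilon p^i_l$ to all her numbers and subtracting $\varepsilon$ from $a^l_j$, she keeps her average and makes $l$ the only minimizer. As $\varepsilon>0$ is arbitrary, each responder $j$ has equilibrium excess at least $t^i_j$, and hence exactly $t^i_j$. The constant choices $a^l_j=t^i_j$ form an equilibrium, since a lone deviator gets $\min_la^l_j\le t^i_j$.

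\emph{Stage 1.} Put $t^i_i=-\sum_{j\ne i}t^i_j$. Bidding now amounts to choosing any vector $t^i$ with zero sum, and the payoffs are $x+t^i$ if $i$ proposes. Equation \eqref{eq:bal} for $Y^w$ says that $d_ic^i_j=d_jc^j_i$. Therefore
\begin{equation}\label{eq:net}
B^i=\sum_{j\ne i}(d_it^i_j-d_jt^j_i)=-\sum_jd_jt^j_i,\qquad\text{that is,}\qquad B=-\sum_jd_jt^j.
\end{equation}
The profile with all $t^j=0$ is an equilibrium. Indeed, net bids add up to zero, so a lone deviator $i$ can win only if $B^i=-d_it^i_i\ge0$, and her excess is zero if she loses.

Now take any equilibrium. By \eqref{eq:net}, player $i$ can add any zero-sum vector $s$ to $B$ by subtracting $s/d_i$ from $t^i$. In particular, she can break a tie in favour of any of the highest bidders at arbitrarily small cost. She can also first make $B=0$. Then $\sum_jd_jt^j_i=0$, so some $j$ has $t^j_i\ge0$, and she can break the tie in favour of this $j$. Thus every expected excess is nonnegative, and so all are zero. Finally, let $j$ be any highest bidder in the equilibrium. Each $i$ could break the tie in favour of $j$, so $t^j_i\le0$ for all $i$. Since $t^j$ has zero sum, $t^j=0$.
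\end{proof}

The treatment of Stages 4 and 5, and the use of small changes in bids to break ties, follow \cite{PW}.

\begin{remark}\label{rem:split}
With the constraint $\sum_lb^{i,l}_j=b^i_j$, Theorems 5 and 6 of \cite{KBKB} are false. Take Example \ref{ex:line}, where $h=\{12,23\}$ and $v=u_h$. This game is both monotonic and zero monotonic. The two constraints agree on a single link, so a rejection yields $r^l=0$. In terms of the bids $b^i_j/|h_i|$, the original game is $\Gamma(h)$ with $p^i_l$ replaced by $1/|h_i|$ and $d_i$ replaced by $\tilde d_i=|h_i|d_i$. Here $\tilde d=(\frac13,2,\frac23)$. The analysis of the five stages applies to any $x$ with $\sum_jx_j=v(h)$ and $\tilde d_ic^i_j=\tilde d_jc^j_i$. As $c^i_j=x_j$, it applies to $x=\tilde d/3$. Every equilibrium therefore pays $(\frac19,\frac23,\frac29)$, whereas $Y^w(h,v)=(\frac16,\frac12,\frac13)$.
\end{remark}

\begin{remark}\label{rem:mon}
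Zero monotonicity is defined in \cite{KBKB} by $v(k)\ge v(k_i)+v(k\setminus k_i)$, where we read the symbol $L_i(k)$ used there as $k_i$. The proof there, however, uses $v(h)\ge v(h\setminus l)$, which is our hypothesis. The stated condition is not enough: it holds for two players whose only link is worth $-1$. In that game the responder rejects every negative offer, and the proposer prefers rejection to the acceptance of any other offer. So equilibrium payoffs add up to $0$, and not to $-1$.
\end{remark}

\section{Conclusions}
Weighted Balanced Link Contributions fixes the proportions in which each dividend is shared, and Efficiency fixes the total. This is all that the second characterization needs, and component additivity serves only to pass between Efficiency and Component Balance. Section 3 used nothing about the shares except that they add up to $1$ on each link, so both characterizations hold for arbitrary link-specific shares with this property. For positive weights and monotonic, component additive games, the same balance condition drives the corrected bidding mechanism.

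\begin{thebibliography}{99}
\bibitem{Be} M. Besner, Value dividends, the Harsanyi set and extensions, and the proportional Harsanyi solution, \emph{Int. J. Game Theory} 49 (2020), 851--873.
\bibitem{BOT} P. Borm, G. Owen and S. Tijs, On the position value for communication situations, \emph{SIAM J. Discrete Math.} 5 (1992), 305--320.
\bibitem{Gh} A. Ghintran, Weighted position value, \emph{Math. Social Sci.} 65 (2013), 157--163.
\bibitem{Ha} J. C. Harsanyi, A bargaining model for the cooperative $n$-person game, in \emph{Contributions to the Theory of Games IV}, Princeton University Press, 1959, 325--355.
\bibitem{Hu} F. Huettner, Balanced contributions in networks and games with externalities, arXiv:2604.13794, 2026.
\bibitem{JW} M. O. Jackson and A. Wolinsky, A strategic model of social and economic networks, \emph{J. Econ. Theory} 71 (1996), 44--74.
\bibitem{KBKB} N. Kakoty, S. Borkotokey, R. Kumar and A. Bora, Weighted position value for Network games, arXiv preprint, August 2023. All references are to this version.
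\bibitem{KK} Y. Kamijo and T. Kongo, Weighted position value, G-COE GLOPE II Working Paper 16, Waseda University, 2009.
\bibitem{Me} R. Meessen, \emph{Communication games}, Master's thesis, University of Nijmegen, 1988.
\bibitem{My77} R. B. Myerson, Graphs and cooperation in games, \emph{Math. Oper. Res.} 2 (1977), 225--229.
\bibitem{My80} R. B. Myerson, Conference structures and fair allocation rules, \emph{Int. J. Game Theory} 9 (1980), 169--182.
\bibitem{NS} A. van den Nouweland and M. Slikker, An axiomatic characterization of the position value for network situations, \emph{Math. Social Sci.} 64 (2012), 266--271.
\bibitem{PW} D. P\'erez-Castrillo and D. Wettstein, Bidding for the surplus: a non-cooperative approach to the Shapley value, \emph{J. Econ. Theory} 100 (2001), 274--294.
\bibitem{SZ} E. Shan and G. Zhang, Characterizations of the position value for hypergraph communication situations, arXiv:1606.00324, 2016.
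\bibitem{Sh} L. S. Shapley, A value for $n$-person games, in \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 307--317.
\bibitem{Sl05} M. Slikker, A characterization of the position value, \emph{Int. J. Game Theory} 33 (2005), 505--514.
\bibitem{Sl07} M. Slikker, Bidding for surplus in network allocation problems, \emph{J. Econ. Theory} 137 (2007), 493--511.
\end{thebibliography}
\end{document}
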